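\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\F}{\mathbb F_p}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\uu}{\mathbf u}
\newcommand{\xx}{\mathbf x}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Chirp RIP matrices with prescribed rates: the sharp order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The explicit RIP matrices of Ford, Kutzarova and Shakan consist of chirps of prime length $p$ with rates in $\{1,\dots,L\}$. We show that for $3\le L\le p^{1/5}/\log p$ the best choice of frequencies gives RIP order $\asymp\sqrt{pL}$, and that every other set of $L$ rates does at least as well. The proof rests on a sharp uncertainty principle. It also shows that for $2\le L\le p^{1/3}$, any $L$ of the standard mutually unbiased bases have average entropy at least $\frac12\log(pL)-O(1)$, which is best possible.
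\end{abstract}

\maketitle

\section{Introduction}

Let $k\ge1$ and $0<\delta<1$, and call a vector $k$-sparse if no more than $k$ of its entries are nonzero. A complex matrix $\Phi$ has the Restricted Isometry Property (RIP) of order $k$ with constant $\delta$ when
\[
\big|\,\|\Phi\xx\|_2^2-\|\xx\|_2^2\,\big|\le\delta\|\xx\|_2^2
\]
for every $k$-sparse $\xx$. Throughout, $p\ge5$ is prime, $e_p(x)=e^{2\pi ix/p}$, and all implied constants are absolute. The \emph{chirp} of rate $a$ and frequency $b$ is
\[
\uu_{a,b}=p^{-1/2}\big(e_p(ax^2+bx)\big)_{x\in\F}.
\]
For $\Omega\subseteq\F^2$, let $\Phi_\Omega$ be the matrix with columns $\uu_{a,b}$, $(a,b)\in\Omega$. The chirps of one rate form an orthonormal basis, and for $a\ne a_0$ the Gauss sum gives
\begin{equation}\label{gauss}
\langle\uu_{a_0,x},\uu_{a,b}\rangle=\frac{\omega}{\sqrt p}\,e_p\Big(-\frac{(x-b)^2}{4(a_0-a)}\Big),
\end{equation}
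where $|\omega|=1$ and $\omega$ does not depend on $x$ or $b$. Hence every $\Phi_\Omega$ has RIP of order $\lfloor\delta\sqrt p\rfloor$ with constant $\delta$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK,STOC} found product sets $\Omega=\A\times\B$ which do better by a power of $p$, and Ford, Kutzarova and Shakan increased that power.

\medskip
\textit{Theorem A.} \cite{FKS}. Let $\varepsilon=3.26\cdot10^{-7}$ and $\A=\{1,\dots,\lfloor p^{1/15172}\rfloor\}$. For large $p$ there is an explicit set $\B$ with $|\A||\B|\ge p^{1+\varepsilon}$ such that $\Phi_{\A\times\B}$ has RIP of order $\gg p^{1/2+\varepsilon/4}$ with constant $o(1)$.
\medskip

K\"ummerle and Mixon \cite{KM} have since reached the exponent $2/3-o(1)$ with explicit matrices of another kind. Our question is about the chirps themselves. The rates in Theorem A are just an interval, and all the design goes into $\B$. \emph{How large an order do these rates allow, if the frequencies are chosen as well as possible?} We answer this up to a constant factor.

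\begin{thm}\label{thm1}
There is an absolute constant $c>0$ for which the following holds. Let $\A\subseteq\F$ have $L$ elements, and let $1\le R\le L$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] If $L\le p^{1/5}/\log p$, then there is a set $\B$ with $|\A||\B|\ge Rp$ such that $\Phi_{\A\times\B}$ has RIP of order $\lfloor c\,\delta^{36}R^{-17}\sqrt{pL}\rfloor$ with constant $\delta$. If $L\le p^{1/3}/\log^2p$, the same is true of $\Phi_\Omega$ for some $\Omega\subseteq\A\times\F$ with $|\Omega|\ge Rp$.
\item[(ii)] If $\A=\{1,\dots,L\}$, $\Omega\subseteq\A\times\F$, $|\Omega|\ge3p$ and $\Phi_\Omega$ has RIP of order $k$ with constant $\delta$, then $k=O(\sqrt{pL})$.
\end{enumerate}
\end{thm}

For the rates of Theorem A, fixed $\delta$ and at least $3p$ columns, the optimal order is therefore $\asymp p^{1/2+1/30344}$. The gain in the exponent is about 400 times that of Theorem A. Our sets $\B$ are random, so we do not obtain new explicit matrices.

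The main step is a deterministic uncertainty principle. For $f\in\mathbb C^p$ write $f_a(b)=\langle f,\uu_{a,b}\rangle$.

\begin{thm}\label{thm2}
Let $\A\subseteq\F$ have $L\le p^{1/3}$ elements, and for each $a\in\A$ let $S_a\subseteq\F$ have at most $K$ elements. Then every unit vector $f$ satisfies
\[
\frac1L\sum_{a\in\A}\sum_{b\in S_a}|f_a(b)|^2\ll\frac1L+\Big(\frac{K^2}{pL}\Big)^{1/34}.
\]
\end{thm}

The threshold $K\asymp\sqrt{pL}$ is sharp by Lemma \ref{tent}. We have not tried to optimize the exponent $1/34$. Using only the modulus in \eqref{gauss} gives the bound $1/L+K/\sqrt p$, which says nothing for $K\ge\sqrt p$.

The $p$ chirp bases and the coordinate basis are the standard mutually unbiased bases of $\mathbb C^p$. With $H$ denoting Shannon entropy, put
\[
h(\A)=\min_{\|f\|_2=1}\frac1{|\A|}\sum_{a\in\A}H(|f_a|^2).
\]
For $L=|\A|\ge2$, the inequality of Maassen and Uffink \cite{MU} gives $h(\A)\ge\frac12\log p$. The bound $\log\frac{pL}{p+L-1}$ (see \cite{WYM}) is better only when $L>\sqrt p+1$, and we know of no earlier improvement for arbitrary smaller sets; see the survey \cite{CBTW}. In a square prime power dimension $q$, Ballester and Wehner \cite{BW} found $\sqrt q+1$ mutually unbiased bases for which $\frac12\log q$ is exact. In prime dimension, Ambainis \cite{Amb} showed that an interval of $L=\lfloor p^\alpha\rfloor$ rates has $h(\A)\le\frac12\log(pL)+o(\log p)$. For $\alpha\le1/3$ his example turns out to be extremal.

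\begin{cor}\label{cor1}
If $2\le L\le p^{1/3}$, then $\displaystyle\min_{|\A|=L}h(\A)=\tfrac12\log(pL)+O(1)$.
\end{cor}

For larger $L$, averaging over subsets gives $h(\A)\ge\frac23\log p-O(1)$. We do not know whether Corollary \ref{cor1} holds for all $L\le p$.

The arithmetic input is the Szemer\'edi--Trotter theorem for prime fields, proved recently by Lewko \cite{Lew} and independently by Miao and Xie \cite{MX}. We quote \cite[Theorem 1]{Lew}.

\begin{prop}\label{ST}
The number of incidences between $m$ points and $n$ lines in $\F^2$ is at most $3(mn)^{2/3}+m+n+mn/p$.
\end{prop}

Here is the idea in a model case. Suppose that for each $a\in\A$ the function $|f_a|^2$ is uniform on $K$ points, whose differences are evenly spread over $DK$ values. The squared ambiguity function of $f$ is then a measure on $\F^2$ carried by $DK$ lines in each of $L$ directions. It is also spread over at least $pD^2$ points. If the first term in Proposition \ref{ST} dominates, we get $(DK)^2\gg pD^2L$, and the unknown $D$ cancels. No Balog--Szemer\'edi--Gowers lemma is needed, and so nothing is lost in the exponent. Lemma \ref{main} makes this rigorous, and Lemma \ref{select} reduces the general case to it.

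\section{Construction of a concentrated signal}

The next lemma is a smoothed form of the example in \cite{Amb}.

\begin{lem}\label{tent}
For $2\le L\le p$ there is a unit vector $f$ such that
\[
\sum_{|b|<p/2}b^2|f_a(b)|^2\ll pL\qquad(1\le a\le L).
\]
\end{lem}

\begin{proof}
Let $M=\lceil\sqrt{p/L}\,\rceil$, and let $f(x)$ be proportional to $\max(M-|x|,0)$ for $|x|<p/2$. Put $F(x)=f(x)e_p(-ax^2)$, so that $f_a$ is the unitary Fourier transform of $F$. Then
\[
\Big(\sum_b|e_p(b)-1|^2|f_a(b)|^2\Big)^{1/2}=\|F(\cdot+1)-F\|_2\ll\frac1M+\frac{LM}p\ll\sqrt{L/p}.
\]
It remains to note that $|e_p(b)-1|\ge4|b|/p$.
\end{proof}

We can now prove Theorem \ref{thm1}(ii). We may assume $|\Omega|=3p$. Take $f$ from Lemma \ref{tent}. By Chebyshev's inequality, some interval $S$ of length $O(\sqrt{pL})$ carries at least $0.9$ of the mass of each $|f_a|^2$. For $t\in\F$, let $T_t=\{(a,b)\in\Omega:b-t\in S\}$. The unit vector $f(x)e_p(tx)$ has coefficients $f_a(b-t)$, and any $k$ columns of $\Phi_\Omega$ form a matrix of norm at most $\sqrt2$. Cutting $T_t$ into pieces of size at most $k$ gives
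\[
\sum_{(a,b)\in T_t}|f_a(b-t)|^2\le2\big(1+|T_t|/k\big).
\]
On averaging over $t$ we obtain $2.7\le2+6|S|/k$. Thus $k\le9|S|$, as required.

\section{Main tools}

To avoid logarithmic losses we use a Lorentz-space version of additive energy. For $\phi:\F\to[0,\infty)$, define
\[
\nu_\phi(h)=\sum_x\phi(x+h)\phi(x),\qquad\beta_\phi(u)=\sum_{h:\,\nu_\phi(h)\ge u}\nu_\phi(h),
\]
\[
\En(\phi)=\Big(\int_0^\infty\beta_\phi(u)^{2/3}u^{-1/3}\,du\Big)^{3/2}.
\]
Then $\En$ is monotone in $\phi$, is unchanged by dilations of $\F$, and satisfies $\En(y\phi)=y^4\En(\phi)$ for $y>0$. Since $\beta_\phi$ is nonincreasing, we have $u\beta_\phi(u)\le\En(\phi)$ for all $u$. Therefore
\begin{equation}\label{energy}
\sum_h\nu_\phi(h)^2=\int_0^\infty\big(u\beta_\phi(u)\big)^{1/3}\beta_\phi(u)^{2/3}u^{-1/3}\,du\le\En(\phi).
\end{equation}

\begin{lem}\label{main}
Let $g$ be a unit vector and $a_0\in\F$. Suppose that every nonzero value of $|g_{a_0}|^2$ is at least $1/K_1$, and put $\kappa=K_1^2/p$ and $w=\En(|g_{a_0}|^2)$. Then
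\begin{equation}\label{fourth}
\sum_b|g_a(b)|^4\le\kappa w\qquad(a\ne a_0).
\end{equation}
Moreover, if $\A'\subseteq\F\setminus\{a_0\}$ has at most $L$ elements and $X=\kappa/L$, then
\begin{equation}\label{decay}
\Big(\frac1L\sum_{a\in\A'}\En(|g_a|^2)^{2/3}\Big)^{3/2}\ll(X^{1/2}+X)w+\frac1p.
\end{equation}
\end{lem}

Inequality \eqref{fourth} is a form of the link between chirps and additive energy in \cite[Lemma 9]{BDFKK}. The correspondence between chirp bases and families of parallel lines goes back to Wootters \cite{Woo}, and we estimate the ambiguity function one fibre at a time, as Lieb \cite{Lieb} does.

\begin{proof}
Put $G=g_{a_0}$. By \eqref{gauss}, $|g_a(b)|=|G_{a'}(-2a'b)|$, where $a'=1/(4(a_0-a))$. The map $a\mapsto a'$ is injective, so it suffices to prove both estimates with $G_a$ in place of $g_a$, for arbitrary rates $a$. Write $\nu,\beta$ for the functions attached to $|G|^2$, and $\nu_a,\beta_a$ for those attached to $|G_a|^2$. Define
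\[
Q(h,\xi)=\frac1p\Big|\sum_xG(x+h)\overline{G(x)}e_p(-\xi x)\Big|^2.
\]
By Cauchy--Schwarz and Parseval,
\begin{equation}\label{Q1}
0\le Q\le1/p,\qquad\sum_\xi Q(h,\xi)=\nu(h),\qquad\sum_{h,\xi}Q(h,\xi)=1.
\end{equation}
Since $G_a$ is the unitary Fourier transform of $F(x)=G(x)e_p(-ax^2)$,
\begin{align*}
pQ(h,2ah+t)&=\Big|\sum_xF(x+h)\overline{F(x)}e_p(-tx)\Big|^2\\
&=\Big|\sum_bG_a(b)\overline{G_a(b-t)}e_p(bh)\Big|^2.
\end{align*}
Summing over $h$, we find that the values of $\nu_a$ are the masses of the lines of slope $2a$:
\begin{equation}\label{lines}
\sum_hQ(h,2ah+t)=\nu_a(t).
\end{equation}
Each nonzero product $|G(x+h)G(x)|$ is at least $1/K_1$. Hence $\sum_x|G(x+h)G(x)|\le K_1\nu(h)$, and
\begin{equation}\label{Q2}
Q(h,\xi)\le\kappa\,\nu(h)^2.
\end{equation}
By \eqref{lines}, \eqref{Q2} and \eqref{energy},
\begin{equation}\label{sup}
\nu_a(t)\le\kappa w\qquad(a,t\in\F).
\end{equation}
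The case $t=0$ is \eqref{fourth}.

For $s>0$ let $P_s=\{(h,\xi):Q(h,\xi)\ge s\}$. If $s=\kappa u^2$, then \eqref{Q1} and \eqref{Q2} give $|P_s|\le\beta(u)/s$. Consequently
\begin{equation}\label{J}
J:=\int_0^\infty|P_s|^{2/3}\,ds\le2\kappa^{1/3}\int_0^\infty\beta(u)^{2/3}u^{-1/3}\,du=2(\kappa w^2)^{1/3}.
\end{equation}
Fix $u>0$, and consider the lines $\xi=2ah+t$ with $a\in\A'$ and $\nu_a(t)\ge u$. Their masses add up to $I(u)=\sum_{a\in\A'}\beta_a(u)$, so their number $n$ is at most $I(u)/u$. Apply Proposition \ref{ST} to these lines and the points $P_s$, and integrate over $0<s\le1/p$. As $\int|P_s|\,ds=1$, the result is
\[
I(u)\le3Jn^{2/3}+1+\frac{2n}p\le3J\Big(\frac{I(u)}u\Big)^{2/3}+1+\frac{2I(u)}{pu}.
\]
For $u\ge4/p$ this implies $I(u)\ll J^3u^{-2}+1$, and so by \eqref{J},
\[
I(u)/L\ll Xw^2u^{-2}+1/L\qquad(u\ge4/p).
\]
Also $I(u)\le L$ for all $u$, and $I(u)=0$ for $u>\kappa w$ by \eqref{sup}. Let $u_0=\max(4/p,X^{1/2}w)$. By H\"older's inequality,
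\begin{align*}
\frac1L\sum_{a\in\A'}\En(|G_a|^2)^{2/3}&\le\int_0^{\kappa w}\big(I(u)/L\big)^{2/3}u^{-1/3}\,du\\
&\ll u_0^{2/3}+(Xw^2/u_0)^{2/3}+(Xw)^{2/3},
\end{align*}
where we used the trivial bound on $I(u)$ for $u\le u_0$. This proves \eqref{decay}.
\end{proof}

Lemma \ref{main} says that the energy drops when we pass from the rate $a_0$ to most other rates. From a concentrated signal we now extract a piece whose energy cannot drop much. Choosing a subset which minimizes a ratio is a device familiar from Petridis \cite{Pet}.

\begin{lem}\label{select}
Let $\A,S_a,K,f$ be as in Theorem \ref{thm2}, and let $\tau$ be the left side of the inequality there. Suppose that $\tau L\ge4$. Then there are $a_0\in\A$, $0<m\le1$ and a unit vector $g$ with the following properties.
\begin{enumerate}
\item[(a)] Every nonzero value of $|g_{a_0}|^2$ is at least $\tau/(2Km)$.
\item[(b)] For some $a\ne a_0$ we have $\sum_b|g_a(b)|^4\gg\tau^4m^2/K$.
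\item[(c)] $\displaystyle\Big(\frac1L\sum_{a\in\A\setminus\{a_0\}}\En(|g_a|^2)^{2/3}\Big)^{3/2}\gg\tau^{16}\,\En(|g_{a_0}|^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Give $(a,b)$ the weight $\mu(a,b)=|f_a(b)|^2$. Let $\Omega_1$ consist of the pairs with $a\in\A$, $b\in S_a$ and $\mu(a,b)\ge\tau/(2K)$. Its total weight $W$ satisfies $W\ge\tau L/2\ge2$.

A \emph{block} is a nonempty set $B\subseteq\Omega_1$ whose elements all have the same rate. We regard $\mu1_B$ as a function of the frequency. As long as $\Omega_i$ is nonempty, choose a block $B_i\subseteq\Omega_i$ which minimizes
\[
\En(\mu1_B)/\mu(B)^{12}
\]
among all blocks $B\subseteq\Omega_i$, and put $\Omega_{i+1}=\Omega_i\setminus B_i$. Let $v_i=\sum_{(a,b)\in B_i}f_a(b)\uu_{a,b}$. Then $\|v_i\|_2^2=\langle v_i,f\rangle=\mu(B_i)$, whence
\[
W^2\le\Big\|\sum_iv_i\Big\|_2^2\le W+2\sum_i\Big|\Big\langle v_i,\sum_{j>i}v_j\Big\rangle\Big|.
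\]
Since $\sum_i\mu(B_i)=W$, there is an index $i$ with
\begin{equation}\label{corr}
\Big|\Big\langle v_i,\sum_{j>i}v_j\Big\rangle\Big|\ge\frac{W-1}2\,\mu(B_i)\ge\frac{\tau L}8\,\mu(B_i).
\end{equation}
Let $a_0$ be the rate of $B_i$, and put $m=\mu(B_i)$ and $g=v_i/\sqrt m$. Then (a) holds. Define
\[
\lambda_a=m^{-1/2}\sum_{b:\,(a,b)\in\Omega_{i+1}}|g_a(b)f_a(b)|.
\]
We have $\lambda_{a_0}=0$, and \eqref{corr} gives
\begin{equation}\label{lambda}
\frac1L\sum_{a\in\A\setminus\{a_0\}}\lambda_a\ge\frac\tau8.
\end{equation}
Two applications of Cauchy--Schwarz give $\lambda_a^4m^2\le K\sum_b|g_a(b)|^4$, and (b) follows.

For (c), fix $a$ with $\lambda_a>0$. Put $w=\En(|g_{a_0}|^2)=m^{-4}\En(\mu1_{B_i})$ and $r=\En(|g_a|^2)/w$. For $y>0$ let $B(y)$ be the set of pairs in $\Omega_{i+1}$ of rate $a$ with $|g_a(b)|\ge y|f_a(b)|$. Then
\[
\int_0^\infty\mu(B(y))\,dy=\lambda_a\sqrt m,\qquad\mu(B(y))\le y^{-2}.
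\]
The set $B(y)$ is either empty or a block in $\Omega_i$. By the choice of $B_i$,
\[
rw\ge y^8\En(\mu1_{B(y)})\ge y^8\mu(B(y))^{12}m^{-8}w,
\]
that is, $\mu(B(y))\le r^{1/12}(m/y)^{2/3}$. We use this bound for $y\le2/(\lambda_a\sqrt m)$ and the bound $y^{-2}$ for larger $y$. This gives
\[
\lambda_a\sqrt m\le3r^{1/12}(2/\lambda_a)^{1/3}\sqrt m+\tfrac12\lambda_a\sqrt m.
\]
Thus $r\gg\lambda_a^{16}$. Now (c) follows from \eqref{lambda} and the convexity of $\lambda\mapsto\lambda^{32/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\tau\le1$ be the left side and put $x=K^2/(pL)$. We may assume that $\tau L\ge4$ and $x\le1$. Take $g$ from Lemma \ref{select}, and apply Lemma \ref{main} with $K_1=2Km/\tau$ and $\A'=\A\setminus\{a_0\}$. Here $X\le4x/\tau^2$. Comparing (b) with \eqref{fourth} gives $w\gg\tau^6p/K^3$. Since $L\le p^{1/3}$, it follows that
\[
\frac1{pw}\ll\tau^{-6}\frac{K^3}{p^2}\le\tau^{-6}x^{3/2}.
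\]
Comparing (c) with \eqref{decay} and dividing by $w$, we get
\[
\tau^{16}\ll\tau^{-1}x^{1/2}+\tau^{-2}x+\tau^{-6}x^{3/2}.
\]
Whichever term on the right is largest, $\tau^{34}\ll x$.
\end{proof}

\section{Choice of the frequencies}

We now deduce Theorem \ref{thm1}(i). Besides Theorem \ref{thm2}, the proof uses two standard devices: decoupling, as in Bourgain and Tzafriri \cite{BT}, and Maurey's empirical method, as in Rudelson and Vershynin \cite{RV}.

Put $\eta=c\,\delta^{36}R^{-17}$ and $k=\lfloor\eta\sqrt{pL}\rfloor$, and assume $k\ge1$. Let $C$ be a large absolute constant, and let $c$ be small in terms of $C$. If $L<CR/\delta^2$, then $k\le\delta\sqrt p$ and we may take $\B=\F$. So suppose that $L\ge CR/\delta^2$.

Partition $\A\times\F$ into \emph{cells} of size $d$. For the first assertion the cells are the sets $\A\times\{b\}$ and $d=L$. For the second they are singletons and $d=1$. In both cases
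\begin{equation}\label{range}
dL^{3/2}\log^2p\le\sqrt p.
\end{equation}
Form $\Omega$ by keeping each cell independently with probability $\rho=2R/L$. By Chebyshev's inequality, $|\Omega|\ge Rp$ with probability at least $1/2$. Write $\Phi=\Phi_{\A\times\F}$. Let $\Delta(\Omega)$ be the maximum of $\big|\|\Phi\xx\|_2^2-\|\xx\|_2^2\big|$ over $k$-sparse $\xx$ supported on $\Omega$ with $\|\xx\|_2\le1$. By Markov's inequality, it suffices to show that $D:=\EE\Delta(\Omega)\le\delta/8$.

Colour the cells red or blue, independently and with equal probability, and let $\Omega',\Omega''$ be the red and blue parts of $\Omega$. In the sum $\sum_{i\ne j}x_i\overline{x_j}\langle\uu_i,\uu_j\rangle$, the pairs lying in a common cell contribute at most $d/\sqrt p\le1/L$. Any other pair has $i$ red and $j$ blue with probability $1/4$. Hence
\begin{equation}\label{decouple}
D\le\frac1L+4\,\EE Z,\qquad Z=\sup_{y\in\mathcal Y}\ \max_{T\subseteq\Omega'',\,|T|\le k}\Big(\sum_{j\in T}|y_j|^2\Big)^{1/2}.
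\end{equation}
Here $\mathcal Y$ is the set of vectors $y=(\langle\Phi\xx,\uu_j\rangle)_{j\text{ blue}}$, where $\xx$ is $k$-sparse, is supported on $\Omega'$, and has $\|\xx\|_2\le1$. We condition on the colouring and on $\Omega'$. This fixes $\mathcal Y$ and $\sigma=1+\Delta(\Omega')$. Put $\zeta=\delta/200$ and $\gamma=\zeta/\sqrt k$.

Since $\|\xx\|_1\le\sqrt k$, each $y\in\mathcal Y$ satisfies $\|y\|_\infty\le\sqrt{k/p}$ and is a convex combination of the vectors
\[
\epsilon\sqrt{2k}\,(\langle\uu_i,\uu_j\rangle)_{j\text{ blue}}\qquad(i\text{ red},\ \epsilon^4=1)
\]
and $0$. There are at most $5p^2$ of these, and their entries have modulus at most $\sqrt{2k/p}$. Sample from them according to the convex combination. As $k/(p\gamma^2)\le L/\zeta^2$, Hoeffding's inequality and a union bound over $j$ show that $y$ is within $\gamma/2$, in the supremum norm, of an average of $O(L\zeta^{-2}\log p)$ of them. Therefore $\mathcal Y$ contains a $\gamma$-net $\mathcal N$ for this norm with
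\[
\log|\mathcal N|\ll L\zeta^{-2}\log^2p.
\]
For $y\in\mathcal N$, let $z_j(y)=|y_j|^2$ if $|y_j|>\gamma$, and $z_j(y)=0$ otherwise. Then
\begin{equation}\label{net}
Z\le2\zeta+\max_{y\in\mathcal N}\Big(\sum_{j\in\Omega''}z_j(y)\Big)^{1/2}.
\end{equation}
Because $\|\Phi\xx\|_2^2\le\sigma$, each rate has at most $K=\sigma k/\zeta^2$ indices with $z_j(y)\ne0$. Theorem \ref{thm2} now gives
\[
\sum_{j\text{ blue}}z_j(y)\ll\sigma^2\big(1+L(\eta/\zeta^2)^{1/17}\big).
\]
A single cell contributes at most $\theta=dk/p$ to this sum. From $e^t\le1+2t$ on $[0,1]$ and the independence of the blue cells,
\[
\EE\exp\Big(\theta^{-1}\sum_{j\in\Omega''}z_j(y)\Big)\le\exp\Big(2\rho\,\theta^{-1}\sum_{j\text{ blue}}z_j(y)\Big).
\]
Summing over $\mathcal N$ and applying Jensen's inequality, we obtain
\begin{align*}
\EE\max_{y\in\mathcal N}\sum_{j\in\Omega''}z_j(y)&\le2\rho\max_{y\in\mathcal N}\sum_{j\text{ blue}}z_j(y)+\theta\log|\mathcal N|\\
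&\ll\sigma^2\big(R/L+R(\eta/\zeta^2)^{1/17}\big)+\eta/\zeta^2,
\end{align*}
where the last term was estimated by \eqref{range}. This bound is $O\big((C^{-1}+c^{1/17})\sigma^2\delta^2\big)$. For suitable $C$ and $c$, the expectation is thus at most $(\sigma\delta/100)^2$.

Finally, remove the conditioning and note that $\EE\sigma\le1+D$. By \eqref{decouple} and \eqref{net},
\[
D\le\frac1L+\frac\delta{25}+\frac\delta{25}(1+D).
\]
Since $1/L\le\delta/25$, we get $D\le\delta/8$. This completes the proof of Theorem \ref{thm1}.

\section{Entropy}

It remains to prove Corollary \ref{cor1}. For the upper bound, take $\A=\{1,\dots,L\}$ and $f$ from Lemma \ref{tent}. Comparing $|f_a|^2$ with a discrete Gaussian by Gibbs' inequality gives
\[
H(|f_a|^2)\le\sum_{|b|<p/2}\frac{b^2}{pL}|f_a(b)|^2+\log\sum_{b\in\mathbb Z}e^{-b^2/(pL)}\le\tfrac12\log(pL)+O(1).
\]

For the lower bound, the cases $L=2,3$ follow from the inequality $h(\A)\ge\frac12\log p$ of \cite{MU}. Let $L\ge4$, let $f$ be a unit vector and put $\mu(a,b)=|f_a(b)|^2$. Choose $(a,b)\in\A\times\F$ with probability $\mu(a,b)/L$, and set $Y=-\log(\sqrt p\,\mu(a,b))$. The average entropy is $\frac12\log p+\EE Y$. Let $Y^+$ and $Y^-$ be the positive and negative parts of $Y$. Theorem \ref{thm2} with $K=e^s\sqrt p$ gives $\PP(Y\le s)\ll1/L+(e^{2s}/L)^{1/34}$. Integrating over $0\le s\le\frac12\log L$, we find that
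\begin{equation}\label{plus}
\EE Y^+\ge\tfrac12\log L-O(1).
\end{equation}

To control $Y^-$, note that the weight $\mu$ of a set of chirps is at most the norm of its Gram matrix. For $s\ge1$, the set $T=\{Y\le-3s\}$ therefore satisfies
\[
e^{3s}|T|/\sqrt p\le\mu(T)\le1+|T|/\sqrt p,
\]
so $|T|\le2e^{-3s}\sqrt p$. Let $T_a$ be the set of pairs of rate $a$ with $-3s<Y\le s$. It indexes at most $e^s\sqrt p$ chirps, and these are orthonormal. The Gram matrix of $T\cup T_a$ thus differs from the identity, in Hilbert--Schmidt norm, by at most
\[
p^{-1/2}\big(|T|^2+2|T||T_a|\big)^{1/2}\le3e^{-s}.
\]
Hence $\mu(T)+\mu(T_a)\le1+3e^{-s}$. Averaging over $a\in\A$ gives
\[
(L-1)\,\PP(Y\le-3s)\le\PP(Y>s)+3e^{-s}.
\]
Integrating over $s\ge1$, we obtain $\EE Y^-\le3+\frac3{L-1}(\EE Y^++2)$. Together with \eqref{plus}, this yields
\[
\EE Y\ge\Big(1-\frac3{L-1}\Big)\EE Y^+-5\ge\tfrac12\log L-O(1),
\]
and Corollary \ref{cor1} is proved.

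\end{document}
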